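# Complete Trajectory Audits and a Sharp Confidence Threshold for Regret Certificates in Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A regret guarantee is normally established by analysing an algorithm. We determine when it can instead be verified from the trajectory alone. For communicating MDPs with $S$ states and $A$ actions, we study one polynomial-time audit that is sound for every learner and needs no bound on the diameter or bias span. The main theorem shows that this audit is complete. If any learner has any regret bound, worst-case or data-dependent, with failure probability somewhat below $A^{-S}$, then the audit certifies the same bound with no loss in its constant. The threshold, one over the number of policies, is sharp for span-bounded classes with many actions. Just above it, there are near-minimax learners for which every sound audit must report linear regret. We also give a prior-free learner whose audited regret has the minimax leading term and competes, on each individual MDP, with bounds issued by learners designed for that MDP. Unlike regret itself, certified regret must depend on the diameter even when the bias span is zero.

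## 1 Introduction

Average-reward reinforcement learning models systems that run without resets. In a communicating MDP with diameter $D$, the minimax regret over $T$ steps has order $\sqrt{DSAT}$ up to logarithms for long horizons, and the diameter can be replaced by the bias span (Jaksch, Ortner, and Auer 2010; Boone and Zhang 2024). Shihab, Al Ahsan, and Swaqeeb (2026) argue that such guarantees should be auditable. They improve the lower coefficient and propose a ledger for checking the proof of one optimistic learner, whose leading entries they leave open.

An audit of a proof covers one algorithm. An outside party often has only a log of states, actions, and rewards. Regret depends on the unobserved optimal gain, and the best upper bounds depend on the unobserved bias span. This raises a basic question: does a learner with a true regret guarantee have to leave evidence of it in its log?

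This paper makes four contributions. First, we prove that one explicit audit matches every sufficiently reliable regret bound of every learner. In this sense optimism is a complete method for proving regret bounds. Second, we locate the reliability needed: the transition occurs at failure probability $A^{-(1+o(1))S}$. Third, we show that following the audit gives a prior-free learner with instance-wise and minimax guarantees on its certified regret. Fourth, we separate certified regret from ordinary regret on zero-span MDPs. Complete proofs are in the appendices.

## 2 Setup, Related Work, and Audit Protocol

Let $S,A,T\ge2$. An MDP assigns to each pair $i=(s,a)$ a law $P_i$ on the outcome space $\mathcal Y=[0,1]\times\mathcal S$. Playing $i$ at time $t$ produces $(R_t,s_{t+1})\sim P_i$; the reward and next state may be dependent. We write $Pf$ for an expectation under $P$. All MDPs are communicating.

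For $\rho\in[0,1]$ and $h\in\mathbb R^{\mathcal S}$, define the *shortfall*
$$Z_s^{\rho,h}(r,s')=\rho+h(s)-r-h(s').$$
Shortfalls telescope:
$$\sum_{t=1}^nZ^{\rho,h}_{s_t}(R_t,s_{t+1})=n\rho-\sum_{t=1}^nR_t+h(s_1)-h(s_{n+1}).\tag{1}$$

Call $(\rho,h)$ a *supersolution* if $P_{s,a}Z_s^{\rho,h}\ge0$ for every pair. Applying (1) up to a hitting time shows that every supersolution has $\operatorname{sp}(h)\le D$. The optimal gain $\rho^\star$ is determined by the optimality equation
$$\min_aP_{s,a}Z_s^{\rho^\star,h^\star}=0\qquad\text{for all }s.$$
Fix a solution $h^\star$ of least span $H$ and a minimizing policy $\pi^\star$. For $B\in[1,\infty]$, let $\mathcal M_B$ be the class of MDPs with $H\le B$. Thus $B=\infty$ means no side information. Regret is $\mathcal R_T=T\rho^\star-\sum_tR_t$.

**Definition 1 (Valid bound and sound audit).** A *bound* for a learner is a function $V$ of its trajectory and private random seed. It is *$\delta$-valid* on a class if $\mathbb P_M(\mathcal R_T>V)\le\delta$ for every $M$ in the class. An *audit* is a function of the trajectory alone. It is *$\alpha$-sound* on a class if it is $\alpha$-valid there for every learner.

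A worst-case regret theorem is a valid bound with $V$ constant. A bound may use any property of its own learner. An audit must remain correct even for a learner that has the true MDP built in.

Every bound is equivalent to a claim that $\rho^\star\le\rho_V$, where $\rho_V=(V+\sum_tR_t)/T$. Throughout, $\iota=\log(SAT/\alpha)$, and $c$, $O(\cdot)$, and $\lesssim$ involve only absolute constants.

The closest work in reinforcement learning is that of Dann et al. (2019), whose episodic algorithm reports certificates for its own policies. Hartline, Long, and Zhang (2024) audit the regret of pricing algorithms from logs that include action probabilities. Tuynman, Degenne, and Kaufmann (2024) show that the span cannot be estimated cheaply and does not control online policy identification.

In statistics, optimality of relative-entropy tests and bounds in the large-deviation limit goes back to Hoeffding (1965); see also Van Parys, Mohajerin Esfahani, and Kuhn (2021) and Li, Sutter, and Kuhn (2021). Our completeness theorem is in that spirit. It holds at finite horizons under an unknown adaptive sampling rule, and it identifies the required confidence. To our knowledge, no earlier result compares one audit with all learner-specific regret bounds.

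| Result | Covers | Side information | Conclusion |
|---|---|---|---|
| Boone and Zhang (2024); Zamir, Zurek, and Chen (2026) | specific learners | none, or a span bound | minimax regret in terms of the span |
| Dann et al. (2019) | one episodic learner | episode length | self-reported certificates |
| Shihab et al. (2026), upper ledger | one candidate learner | span bound | conditional bound |
| Theorem 4 | every learner and bound | none, or a span bound | audit matches the bound for $\delta$ below about $A^{-S}$ |
| Theorem 6 | every audit | span bound | audit can be linear for $\delta$ above about $A^{-S}$ |
| Theorem 8 | one learner | none, or a span bound | instance-wise and minimax certified regret |

*Table 1: What each result certifies, and for whom.*

## 3 A Complete Trajectory Audit

The audit bets against Bellman inequalities. A stake $\theta\ge0$ is *legal* for a function $Z$ if $1+\theta Z\ge0$ on $\mathcal Y$. If pair $i$ has produced outcomes $Y_{i,1},\dots,Y_{i,N_i}$, its *evidence* against the inequality $P_iZ\le0$ is
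$$W_i(Z)=\max_{0\le n\le N_i}\ \sup_{\theta\text{ legal}}\ \sum_{j=1}^n\log\bigl(1+\theta Z(Y_{i,j})\bigr).$$
Evidence never decreases with time. It is also monotone: $Z\le Z'$ implies $W_i(Z)\le W_i(Z')$.

Set
$$c_T=e(\lceil\log_2T\rceil+2),\qquad \ell=2\log(c_TS^2/\alpha).$$
A *candidate* is a triple $(\rho,h,\pi)$ with $\rho\in[0,1]$, $\operatorname{sp}(h)\le B$, and $\pi$ a deterministic policy. It *survives* if $W_{s,\pi(s)}(Z_s^{\rho,h})\le\ell$ for every $s$. The candidate $(0,0,\pi)$ always survives. Let $\bar\rho$ be the supremum of the surviving gains. The audit reports
$$U=T\bar\rho-\sum_{t=1}^TR_t.$$

This is a form of KL optimism (Filippi, Cappé, and Garivier 2010), with a radius that is logarithmic in $S$. Its soundness follows by standard arguments.

**Theorem 1 (Soundness and computation).** *The audit $U$ is $\alpha$-sound on $\mathcal M_B$. It can be computed to within $1$ using $\operatorname{poly}(S,A,T)$ one-dimensional concave maximizations. Both statements include $B=\infty$.*

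Completeness rests on two lemmas. The first is the duality of Honda and Takemura (2010); see Larsson, Ramdas, and Ruf (2025) for its general form.

**Lemma 2 (A likelihood ratio that is a legal bet).** *Let $Z$ be continuous on $\mathcal Y$ with $PZ>0>\min Z$. There are a law $Q$ and a legal stake $\theta$ such that $QZ=0$ and $dP/dQ=1+\theta Z$.*

For a supersolution $(\rho,g)$, define its slack set
$$I=\{s:\min_aP_{s,a}Z_s^{\rho,g}>0\}.$$

**Lemma 3 (Completion of a candidate).** *Let $\rho^\star\le\rho<1$.*

*(a) Given a supersolution $(\rho,g)$ and a policy $\pi$, replace $P_{s,\pi(s)}$ for each $s\in I$ by the law from Lemma 2 with $Z=Z_s^{\rho,g}$. The resulting MDP is communicating, and $(\rho,g)$ solves its optimality equation.*

*(b) If $\operatorname{sp}(h)\le B$, there is a supersolution $(\rho,g)$ with $\operatorname{sp}(g)\le\min\{D,H+B\}$ and $Z_s^{\rho,g}\le Z_s^{\rho,h}$ for all $s\in I$.*

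**Theorem 4 (Completeness).** *Let $M$ have span $H$ and diameter $D$, and put $K=\min\{D,H+B\}$. Let $V$ be any bound, for any learner, that is $\delta$-valid on $\mathcal M_K$. For every $\varepsilon\in(0,1)$,*
$$\mathbb P_M\bigl(U>V\ \text{ and }\ \rho_V<1-\varepsilon\bigr)\le\alpha+\delta\,A^S\,\Gamma^{cS},\qquad\Gamma=\frac{SK\iota}{\alpha\varepsilon}.$$

The excluded case is harmless. If $\rho_V\ge1-\varepsilon$, then $U\le V+\varepsilon T$ because $\bar\rho\le1$. Taking $\varepsilon=1/T$ gives the following statement.

**Corollary 5 (No loss in the constant).** *In the setting of Theorem 4, suppose $\log(1/\delta)\ge cS\log(SAKT/\alpha)$ for a large enough absolute constant $c$. Then $U\le V+1$ with probability at least $1-2\alpha$.*

**Proof roadmap.** Suppose a candidate with gain above $\rho_V$ survives. Lemma 3 turns it into an MDP $M'$ on which the claim $V$ is false. By Lemma 2, the likelihood ratio of $M$ to $M'$ is a product of legal bets, so survival keeps it small. The observed trajectory is therefore plausible under $M'$, where it is a failure of $V$.

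The remaining difficulty is that $M'$ depends on the data. A net of all transition kernels has logarithmic size of order $S^2A$ or more. We show that $A^S\Gamma^{O(S)}$ alternatives suffice, by covering at the scale of the realized counts and stakes. Appendix A gives the details.

**How to read the theorem.** Nothing is assumed about how the learner works or how its bound was proved. With $B=\infty$, an auditor who knows only the state and action sets recovers a bound that the learner may have obtained using prior knowledge.

The theorem also makes reliable guarantees testable in one run. If $U>V+1$ on a single MDP, then either an event of probability $2\alpha$ occurred or the claimed guarantee is false somewhere in its class. Direct simulation would require knowing the bad MDP and making about $1/\delta$ runs.

## 4 The Confidence Threshold for Auditability

The factor $A^S$ in Theorem 4 is necessary. Consider a hub $o$ with $k=S-1$ spokes, and fix $\kappa\in(0,1/2)$ and a finite $B$.

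- At the hub, action $1$ stays and pays $1-\kappa$.
- Every other hub action pays $0$. It moves to a uniform spoke with probability $1/B$ and otherwise stays.
- Every spoke action pays $1-\kappa$ and returns to the hub.

This MDP $M_0$ has gain $1-\kappa$ and span zero.

**Theorem 6 (Near-minimax learners that cannot be audited).** *Let $\delta_1=A^{-(1-2\kappa)(S-1)}$ and $\bar R\ge0$. Suppose that, for each horizon $n\le T$ and each initial state, some learner satisfies $\mathbb P(\mathcal R_n>\bar R)\le\delta_0$ on $\mathcal M_B$. Then there is a learner with both of the following properties.*

1. *The constant bound $\bar R+O(\kappa^{-2}B^3S^3A\log A)$ is $(\delta_0+2\delta_1)$-valid on $\mathcal M_B$.*
2. *When it runs on $M_0$, every audit that is $\alpha$-sound on $\mathcal M_B$ reports at least $\kappa T$ with probability at least $0.9-\alpha$.*

**Proof roadmap.** The learner privately chooses one action at each spoke and skips it. If all other actions behave as in $M_0$, it stays at the hub. Under the span bound, this can be a costly mistake only if nearly all skipped actions were optimal, which has probability about $A^{-S}$. An auditor cannot check that the skipped actions were chosen at random. The same log could come from a learner that knowingly avoided the best actions. Appendix B contains the proof.

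**Corollary 7 (Sharp threshold).** *Fix $\alpha$ and $\kappa\in(0,1/3)$. Let $S,A\to\infty$ with $S$, $B$, and $\log T$ all at most $A^{o(1)}$. Consider learners that have a $\delta$-valid constant bound on $\mathcal M_B$, run on $M_0$.*

1. *If $\delta\le A^{-(1+\kappa)S}$, every such learner with bound $\bar R=o(T)$ has $U\le\bar R$ with probability at least $1-\alpha-o(1)$.*
2. *If $\delta\ge A^{-(1-3\kappa)S}$, let $\bar R$ be achievable as in Theorem 6 with $\delta_0=\delta/2$. Then some such learner has bound $\bar R+A^{1+o(1)}$, yet every $\alpha$-sound audit reports at least $\kappa T$ with probability at least $0.9-\alpha$.*

*Proof.* For part 1, apply Theorem 4 with $\varepsilon=\kappa/2$. Here $K\le B$, $\Gamma=A^{o(1)}$, and $\rho_V\le1-\kappa+o(1)$. For part 2, note that $\delta_1\le\delta/4$ for large $S$, and apply Theorem 6. ∎

Outside this many-action regime, the two theorems still determine the critical value of $\log(1/\delta)$ up to logarithmic factors. It is of order $S$ for every $A\ge2$.

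## 5 Instance-Wise and Minimax Certified Regret

A learner designed for the audit does not need exponentially small failure probability. Use count-doubling episodes: an episode ends when some pair has been played in it $\max\{1,N\}$ times, where $N$ is its count before the episode. At the start of episode $k$, compute a surviving candidate $(\rho_k,h_k,\pi_k)$ with $\rho_k\ge\bar\rho-1/T$ by the procedure in Appendix A.2. Then play $\pi_k$. We call this the *audit-following learner*.

**Theorem 8 (Certified regret).** *Let $\alpha\le1/T$, and let $U$ be the audit of the audit-following learner on $M\in\mathcal M_B$.*

*(a) Worst-case bound:*
$$\mathbb E_MU\lesssim\sqrt{(1+H)SAT\iota}+\min\{B,D\}\,S^2A\iota^2 .$$

*(b) Instance-wise bound. Let $B=\infty$. Take any other learner and any bound $V$ for it that is $\delta$-valid on $\mathcal M_D$, where $\delta\le\min\{1/T,1/16\}$. Both may be designed for $M$. Then*
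$$\mathbb E_MU\lesssim\Bigl(1+\frac{S\iota}{\log(1/\delta)}\Bigr)\Bigl(\mathbb E_M\max\{V,0\}+DS^2A\iota^2\Bigr).$$

Soundness gives $\mathbb E\mathcal R_T\le\mathbb EU+1$, so both statements also bound expected regret.

Part (a) reaches the normalization sought in the ledger of Shihab et al., without requiring a span bound. That leading rate is known for regret. Here the learner also proves it to an outside party that knows neither $H$ nor $D$.

Part (b) gives a constant competitive ratio on every MDP, up to the additive term, against all bounds with $\log(1/\delta)\ge S\iota$.

**Proof roadmap.** We analyse the learner relative to an arbitrary supersolution. The optimal bias gives part (a). For part (b), validity of the competing bound forces the existence of a supersolution whose variances are controlled by the competitor's expected counts. See Appendix C.

**Theorem 9 (The diameter cannot be removed).** *Let $C\ge4\log_2S+2$. There is a zero-span MDP of diameter at most $C$ on which the following holds. For every learner and every bound $V$ that is $\delta$-valid on MDPs of diameter at most $C$,*
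$$\mathbb P\bigl(V\ge\min\{T/2,\ CSA/96\}\bigr)\ge\tfrac34-3\delta .$$

Prior-free learners can have diameter-independent regret on zero-span MDPs (Boone and Zhang 2024). Theorem 9 shows that they cannot know it. Taking $C=\min\{B,D\}$ also shows that the additive term in Theorem 8(a) is optimal up to a factor $S\iota^2$.

The leading term is optimal up to $\sqrt\iota$. For $S,A\ge10$, $H\ge20\log_AS$, and $T\ge HSA$, Jaksch et al. (2010) give expected regret at least $0.015\sqrt{HSAT}$ on an MDP of diameter at most $H$.

## 6 Discussion and Limitations

A sufficiently reliable learner cannot avoid collecting the data that prove its guarantee. The change occurs when its failure probability falls below the chance of guessing a policy.

The required reliability is high. For bounds proportional to $\sqrt{\log(1/\delta)}$, it costs a factor of about $\sqrt S$. Theorem 6 shows that this requirement is unavoidable for arbitrary learners, and Theorem 8 shows that a cooperating learner escapes it.

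Several gaps remain. The matching impossibility result is proved only for finite $B$. Completeness uses validity up to span $\min\{D,H+B\}$, which can exceed the auditor's bound $B$. At equal confidence levels, the ratio in Theorem 8(b) is of order $S$, and we do not know the best possible ratio. The additive terms in Theorems 8 and 9 differ by a factor $S\iota^2$. Finally, the audit is fully numerical, but the absolute constants in its analysis are not tracked.

# Technical Appendices

We realize an MDP through independent stacks $(Y_{i,j})_{j\ge1}$ of i.i.d. outcomes. The $j$th play of pair $i$ reveals $Y_{i,j}$. We repeatedly use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

## Appendix A: Audit Proofs

### A.1 Soundness

**Lemma 10.** *If $Z$ is continuous and $P_iZ\le0$, the evidence computed from the first $T$ entries of stack $i$ satisfies $\mathbb P(W_i(Z)>\ell)\le\alpha/S^2$.*

*Proof.* Let $b=-\min Z$. If $b\le0$, then $Z=0$ almost surely and the evidence is zero.

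Otherwise put $X=Z/b\ge-1$. Legal stakes are $\lambda/b$ with $\lambda\in[0,1]$, and $P_iX_+\le P_iX_-\le1$. With $m=\lceil\log_2T\rceil$, the following $m+2$ processes are nonnegative supermartingales starting at one:
$$\prod_{j\le n}(1+2^{-p}X_j)\quad(0\le p\le m),\qquad\prod_{j\le n}\frac{1+(X_j)_+/T}{1+1/T}.$$

Suppose $F(\lambda)=\sum_{j\le n}\log(1+\lambda X_j)>\ell$ for some $n\le T$. The function $F$ is concave and $F(0)=0$. If $\lambda\ge1/T$, some $2^{-p}$ lies in $[\lambda/2,\lambda]$, and $F(2^{-p})>\ell/2$. If $\lambda<1/T$, the last process exceeds $e^{\ell-1}$.

In both cases one process exceeds $e^{\ell/2-1}$. Ville's inequality bounds the probability by $c_Te^{-\ell/2}=\alpha/S^2$. ∎

For $M\in\mathcal M_B$, the candidate $(\rho^\star,h^\star,\pi^\star)$ therefore survives with probability at least $1-\alpha$, whatever the learner does. On that event $\bar\rho\ge\rho^\star$, so $U\ge\mathcal R_T$.

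### A.2 Computation

It suffices to consider spans at most $b=\min\{B,T\}$. Indeed, take a surviving candidate with $\max h=0$ and replace $h$ by $\max\{h,-T\}$. At unchanged states the shortfall does not increase. At changed states it is at most $1$ and its minimum is at most $-T$. Legal stakes there are at most $1/T$, so the evidence is at most $1\le\ell$.

Let $\eta=1/(3T)$. Given $\rho$, start from $h=0$. While some state has $W_{s,a}(Z_s^{\rho,h})>\ell$ for all $a$, lower $h(s)$ by $\eta$. Declare failure if a coordinate falls below $-b$. There are $O(ST^2)$ updates, and a successful run returns a surviving candidate.

Conversely, suppose a candidate with gain $\rho+\eta$ and bias $h_0\in[-b,0]^{\mathcal S}$ survives. Then the run preserves $h\ge h_0$. To see this, note that if $h\ge h_0$ and $h(s)<h_0(s)+\eta$, then $Z_s^{\rho,h}\le Z_s^{\rho+\eta,h_0}$, so $s$ is not lowered. Hence the run succeeds, with $h_0\le h\le0$.

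Let $\rho'$ be the largest multiple of $\eta$ in $[0,1]$ at which the run succeeds. Then $\bar\rho-2\eta\le\rho'\le\bar\rho$, which completes Theorem 1. The audit-following learner uses the output at $\rho_k=(\rho'-\eta)_+$.

### A.3 Proofs of Lemmas 2 and 3

*Lemma 2.* Let $\min Z=Z(y_0)=-b$. The function $\phi(\theta)=P[Z/(1+\theta Z)]$ is continuous and nonincreasing on $[0,1/b)$, with $\phi(0)>0$. Also,
$$P[1/(1+\theta Z)]=1-\theta\phi(\theta).$$
If $\phi$ has a zero $\theta$, take $Q=P/(1+\theta Z)$.

Otherwise take $\theta=1/b$. Monotone convergence gives $\phi(\theta)\ge0$, and in particular $P(Z=-b)=0$. Set
$$Q=\frac{P}{1+\theta Z}+\theta\phi(\theta)\,\delta_{y_0}.$$
In both cases $Q$ has mass one, $QZ=0$, and $(1+\theta Z)Q=P$. ∎

*Lemma 3(a).* Lemma 2 applies because $Z_s^{\rho,g}(1,s)=\rho-1<0$. After the replacement, all expected shortfalls are nonnegative and each state has a zero one. This is the optimality equation. Since $P\ll Q$, no transition is removed, so the new MDP is communicating.

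*Lemma 3(b).* The function $h^\star+\max(h-h^\star)$ lies above $h$ and forms a supersolution with $\rho$. Let $g$ be the pointwise infimum of all functions with these two properties. For any such function $g'$,
$$\rho+g'(s)\ge P_{s,a}[r+g'(s')]\ge P_{s,a}[r+g(s')].$$
Taking the infimum over $g'$ shows that $(\rho,g)$ is a supersolution, so $\operatorname{sp}(g)\le D$. Moreover $\min h\le g\le\max h+H$, so $\operatorname{sp}(g)\le H+B$.

If $s\in I$ and $g(s)>h(s)$, then $g(s)$ could be lowered slightly without violating any constraint. Hence $g(s)=h(s)$ on $I$. Together with $g\ge h$, this gives $Z_s^{\rho,g}\le Z_s^{\rho,h}$ on $I$. ∎

### A.4 Proof of Theorem 4

Fix $M$. An *alternative* is a triple $(\rho,g,\pi)$ in which $(\rho,g)$ is a supersolution, $\rho^\star<\rho\le1-\varepsilon$, and $\operatorname{sp}(g)\le K$. By Lemma 3(a), it determines a slack set $I$, stakes $\theta_s$, and an MDP $M'\in\mathcal M_K$ with gain $\rho$.

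Write $Z_s=Z_s^{\rho,g}$ and $i_s=(s,\pi(s))$. The likelihood ratio of the trajectory and seed is
$$\frac{d\mathbb P_M}{d\mathbb P_{M'}}=\prod_{s\in I}\ \prod_{j\le N_{i_s}}\bigl(1+\theta_sZ_s(Y_{i_s,j})\bigr).\tag{2}$$
We have $|Z_s|\le2K$. Since $Z_s(1,s)\le-\varepsilon$, we also have $\theta_s\le1/\varepsilon$. Call the alternative *live* if $W_{i_s}(Z_s)\le\ell$ for all $s\in I$.

**Step 1: concentration.** On the $(S+1)$-dimensional space of functions $\zeta(r,s')=ar+\varphi(s')$, define the norms
$$|\zeta|_{i,n}=\|\zeta\|_\infty+\sqrt{nP_i\zeta^2},\qquad\|\zeta\|_{i,n}=|\zeta|_{i,n}+n|P_i\zeta|.$$
For a suitable $\Gamma_1=cS\iota\ge1$, with probability at least $1-\alpha$, all $i$, $n\le T$, and $\zeta$ satisfy
$$\Bigl|\sum_{j\le n}\zeta(Y_{i,j})-nP_i\zeta\Bigr|\le\Gamma_1|\zeta|_{i,n},\qquad\sum_{j\le n}\zeta(Y_{i,j})^2\le\Gamma_1|\zeta|_{i,n}^2.\tag{3}$$

Indeed, the first left side and the square root of the second are seminorms in $\zeta$. Up to a factor of two, it suffices to bound them on a $\frac12$-net of the unit ball of $|\cdot|_{i,n}$. Such a net has at most $5^{S+1}$ points. At each point, the sums of $\zeta$ and of $\zeta^2$ have summands bounded by one and variance at most one, and the second has mean at most one. Bernstein's inequality and a union bound give (3).

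**Step 2: live alternatives have small norm.** Assume (3). For a live alternative and $s\in I$, put $i=i_s$, $N=N_i$, $\zeta=\theta_sZ_s$, and $b=2K/\varepsilon$.

From $P_i=(1+\zeta)Q$ and $Q\zeta=0$, we obtain $P_i\zeta=Q\zeta^2\ge0$ and $P_i\zeta^2\le2bP_i\zeta$. With $m=NP_i\zeta$, this gives $|\zeta|_{i,N}\le b+\sqrt{2bm}$.

Let $\lambda=1/(8b\Gamma_1)$. The stake $\lambda\theta_s$ is legal, so
$$\sum_j\zeta(Y_{i,j})\le\lambda\sum_j\zeta(Y_{i,j})^2+\ell/\lambda.$$
Using (3),
$$m\le\Gamma_1\bigl(b+\sqrt{2bm}\bigr)+\frac b4+\frac m2+8b\Gamma_1\ell.$$
Thus $m\le\Gamma^{O(1)}$, and hence $\|\zeta\|_{i,N}\le\Gamma^{O(1)}$.

Round $\max\{N,1\}$ up to a power of two $n_s$. Round $\max\{\theta_s,1/(KT)\}$ up to an integer power of two $\vartheta_s$. For a deterministic $\Gamma_2=\Gamma^{O(1)}$,
$$\max_{s\in I}\ \vartheta_s\|Z_s\|_{i_s,n_s}\le\Gamma_2.\tag{4}$$
If $\theta_s<1/(KT)$ or $N=0$, the corresponding bound follows directly from $|Z_s|\le2K$.

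**Step 3: a small deterministic family.** A *profile* is a possible value of $(\pi,I,(n_s,\vartheta_s)_{s\in I})$. There are at most $A^S\Gamma^{O(S)}$ profiles. For each profile, consider all alternatives that have its policy and slack set, have $\theta_s\le\vartheta_s$, and satisfy (4). This collection does not depend on the data.

The tuples $(Z_s)_{s\in I}$ lie in a linear space of dimension at most $S+2$, and (4) places them in a norm ball. Partition that ball into $\Gamma^{O(S)}$ cells of diameter at most $1/(4\Gamma_1)$.

Fix $\omega>0$. From each occupied cell choose a *representative* whose gain is within $\omega$ of the supremum in that cell. There are at most $A^S\Gamma^{O(S)}$ representatives in total.

**Step 4: passing to the representative.** Assume (3), and take a live alternative. Let the representative of its cell have shortfalls $Z'_s$ and stakes $\theta'_s$. Put $\psi=\theta'_s(Z_s-Z'_s)$. Then $\|\psi\|_{i_s,n_s}\le1/(4\Gamma_1)$, and
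$$1+\tfrac12\theta'_sZ_s=\tfrac12(1+\theta'_sZ'_s)+\tfrac12(1+\psi).$$
So $\theta'_s/2$ is legal for $Z_s$, and
$$(1+\theta'_sZ'_s)(1+\psi)\le(1+\tfrac12\theta'_sZ_s)^2.$$
Sum logarithms over the observed outcomes of $i_s$ and use (3):
$$\sum_j\log(1+\theta'_sZ'_s)\le2\ell+\Bigl|\sum_j\psi\Bigr|+\sum_j\psi^2\le2\ell+1.$$
The ratio (2) for the representative is therefore at most $e^{S(2\ell+1)}=\Gamma^{O(S)}$.

**Step 5: change of measure.** Suppose that (3) holds, that $\rho_V\ge\rho^\star$, and that $\min\{\bar\rho,1-\varepsilon\}>\rho_V+\omega$. Lowering the gain of a candidate preserves survival, so some candidate survives with $\rho_V+\omega<\rho\le1-\varepsilon$.

Lemma 3(b) gives a live alternative with the same gain. Its representative $M'$ satisfies
$$\rho_V<\rho^\star(M')\qquad\text{and}\qquad\frac{d\mathbb P_M}{d\mathbb P_{M'}}\le e^{S(2\ell+1)}.$$
For each fixed representative, validity gives this event probability at most $\delta$ under $M'$. Its probability under $M$ is thus at most $e^{S(2\ell+1)}\delta$.

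Sum over representatives. Add $\alpha$ for failure of (3) and $\delta$ for the event $\rho_V<\rho^\star$. Letting $\omega\downarrow0$ proves the theorem. ∎

## Appendix B: Threshold Proof

We prove Theorem 6. Set
$$\eta=\frac{\kappa}{8B},\qquad n=\lceil2\eta^{-2}S\log A\rceil,\qquad\tau=\lceil80BS^2An\rceil,$$
so that $e^{-2n\eta^2}\le A^{-4S}$.

### B.1 The learner

Draw an independent uniform action $J_s$ for each spoke. Call all pairs other than the $(s,J_s)$ *allowed*.

1. At each state, cycle through its allowed actions. Stop at the first time when the current state is the hub and every allowed pair has $n$ outcomes. This phase succeeds if it stops by time $\tau$ and, for every allowed pair, the empirical law of the first $n$ outcomes is within total variation $\eta$ of its law in $M_0$.
2. After success, play hub action $1$ for as long as the outcome is exactly $(1-\kappa,o)$.

If phase 1 fails or phase 2 ends, run the assumed learner for the remaining horizon.

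### B.2 Validity

Fix $M\in\mathcal M_B$ and normalize $h^\star(o)=0$. Phase 1 costs at most $\tau$. The final phase costs at most $\bar R$, except with probability $\delta_0$. If $\gamma=\rho^\star-(1-\kappa)\le0$, phase 2 costs at most $1$. Suppose now that $\gamma>0$.

*Case $\pi^\star(o)=1$.* Let $p$ be the probability that this action has an outcome other than $(1-\kappa,o)$. The optimality equation gives $\gamma\le p(B+1)$. Except with probability $\delta_1$, phase 2 has at most $\log(1/\delta_1)/p$ steps before its last one. Its regret is then at most $(B+1)\log(1/\delta_1)+1\le\tau$.

*Case $\pi^\star(o)\ne1$.* Call a pair *far* if its laws in $M$ and $M_0$ differ by more than $2\eta$ in total variation. By Hoeffding's inequality, the stack of a far pair passes the empirical test with probability at most $A^{-4S}$. Except with probability $SA^{-4S}\le\delta_1$, phase 2 is therefore reached only if every far pair $(s,\pi^\star(s))$ is skipped. If the optimal hub pair is far, this is impossible.

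Otherwise let $F$ be the set of spokes whose optimal pair is far. The function $r+h^\star(s')$ has range at most $2B$. At a pair that is not far, its expectations in $M$ and $M_0$ differ by at most $4B\eta$. The optimality equation thus gives $h^\star(s)\le4B\eta$ at spokes outside $F$. At the hub it gives
$$1-\kappa<\rho^\star\le\frac1{Bk}\sum_{s\ne o}h^\star(s)+4B\eta\le\frac{|F|}{k}+8B\eta.$$
Hence $|F|\ge(1-2\kappa)k$. The set $F$ does not depend on $J$, so all its optimal actions are skipped with probability $A^{-|F|}\le\delta_1$.

In all cases $\mathcal R_T\le\bar R+2\tau$ with probability at least $1-\delta_0-2\delta_1$.

### B.3 Unauditability

On $M_0$, phase 1 plays a moving hub action at least once every three steps. Each such play reaches a given spoke with probability $1/(Bk)$. The expected wait for the next play at any given state is therefore at most $3BS$. Collecting $nA$ plays at every state and returning to the hub takes expected time at most $4BS^2An$. By Markov's inequality, phase 1 times out with probability at most $1/20$.

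Only the moving hub actions are random, and each has at most $S$ outcomes. The empirical test fails with probability at most $A2^SA^{-4S}<1/20$. Hence the event $\mathcal E$ that no skipped pair is ever played has probability at least $0.9$.

For fixed $J$, let $M_J$ turn each $(s,J_s)$ into a self-loop with reward $1$. This MDP is communicating. Its optimality equation is solved by gain $1$, bias $0$ at the hub, and bias $B$ at the spokes. Thus $M_J\in\mathcal M_B$.

For the learner with this fixed $J$, the trajectory laws under $M_0$ and $M_J$ agree on $\mathcal E$. On that event, its regret in $M_J$ is at least $\kappa T$. Any $\alpha$-sound audit $U'$ must theref satisfy
$$\mathbb P_{M_0}(U'<\kappa T,\ \mathcal E\mid J)\le\alpha.$$
Averaging over $J$ finishes the proof. ∎

## Appendix C: Certified-Regret Proofs

### C.1 A bound relative to any supersolution

Put $C=\min\{B,D\}$ and $\beta=CS^2A\iota^2$. Since $U\le T$, we may assume $C\le T$. Let $\bar N_i$ be the expected count of pair $i$ under the audit-following learner. The split into a fixed reference and a data-dependent remainder follows Azar, Osband, and Munos (2017).

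**Lemma 11.** *Let $(\rho_\circ,h_\circ)$ be a deterministic supersolution with $\rho_\circ\ge\rho^\star$ and span at most $C$. Write $Z^\circ$ for its shortfall and $v_i=P_i(Z^\circ)^2$. Then*
$$\mathbb EU\lesssim\sum_i\sqrt{\iota v_i\bar N_i}+\sqrt{\beta T(\rho_\circ-\rho^\star)}+\beta .$$

*Proof.* Let $f_z(s)$ be the minimal expected time to reach $z$ from $s$, attained by action $a_z(s)$. For $s\ne z$, we have $P_{s,a_z(s)}Z_s^{1,-f_z}\le0$.

By Lemma 10 and Bernstein's inequality, the following hold throughout the run with probability at least $1-2/T$.

- The candidate $(\rho^\star,h^\star,\pi^\star)$ survives.
- $W_{s,a_z(s)}(Z_s^{1,-f_z})\le\ell$ for all $s\ne z$.
- For every pair and count $n$, the empirical law satisfies
$$|(\widehat P-P)\phi|\lesssim\sqrt{\iota P\phi^2/n}+\|\phi\|_\infty\iota/n$$
when $\phi$ is $Z^\circ$, $(Z^\circ)^2$, or a next-state indicator.

Stop all sums below at the first episode start where one of these statements fails. The omitted steps contribute at most $2$ to $\mathbb EU$.

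*Span.* Take a surviving candidate with $\max h=h(z)=0$. By monotonicity, the bias $\max\{h,-f_z\}$ also survives with the same gain, using $a_z(s)$ wherever it differs from $h$. Its span is at most $D$ and at most $\operatorname{sp}(h)$. The comparison property in A.2 then gives $\operatorname{sp}(h_k)\le C$.

*One step.* At time $t$ in episode $k$, write $P=P_{i_t}$. Let $n_t$ be the larger of $1$ and the pre-episode count. Put $g=h_k-h_\circ$ and decompose
$$Z:=Z_{s_t}^{\rho_k,h_k}=Z^\circ+\xi_k+G,\qquad\xi_k=\rho_k-\rho_\circ,\qquad G=g(s_t)-g(s').$$
Here $|Z|\le2C$ and $|\xi_k|\le1$. Also $\xi_k\ge-x$, where $x=\rho_\circ-\rho^\star+1/T$.

For $0<\theta\le1/(4C)$, survival gives $\widehat PZ\le\theta\widehat PZ^2+\ell/(n_t\theta)$. Optimizing over $\theta$,
$$\widehat PZ\lesssim\sqrt{\iota\widehat PZ^2/n_t}+C\iota/n_t.$$

Let $w_t=PG^2+|\xi_k|$. The concentration bounds, summed over next states for $G$, give
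$$\widehat PZ^2\lesssim v_{i_t}+w_t+\frac{C^2S\iota}{n_t},\qquad|(\widehat P-P)G|\lesssim\sqrt{\frac{S\iota PG^2}{n_t}}+\frac{CS\iota}{n_t}.$$
Consequently
$$PZ\le u_t:=c\left(\sqrt{\frac{\iota v_{i_t}}{n_t}}+\sqrt{\frac{S\iota w_t}{n_t}}+\frac{CS\iota}{n_t}\right).\tag{5}$$
This also holds trivially for an unplayed pair.

*Summation.* Let $\Sigma=\mathbb E\sum_tu_t$. There are $O(SA\iota)$ episodes, and $\bar\rho$ never increases. Identity (1) therefore gives $\mathbb EU\lesssim\Sigma+\beta$.

Since $PZ^\circ\ge0$, inequality (5) yields $\xi_k+PG\le u_t$. The realized values of $G$ telescope within episodes, and $|\xi_k|\le\xi_k+2x$. Hence
$$\mathbb E\sum_t|\xi_k|\lesssim\Sigma+Tx+\beta.$$
Shift $g$ into $[0,2C]$ and use
$$G^2=g(s')^2-g(s_t)^2+2g(s_t)G.\tag{6}$$
The first difference telescopes within episodes, and $PG\le u_t+x$. It follows that
$$\mathbb E\sum_tw_t\lesssim C(\Sigma+Tx+\beta).$$

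At the $j$th play of a pair, $n_t\ge j/2$. Summing (5) with Cauchy–Schwarz and Jensen's inequality gives
$$\Sigma\lesssim\sum_i\sqrt{\iota v_i\bar N_i}+\sqrt{\beta(\Sigma+Tx+\beta)}+\beta.$$
Solving for $\Sigma$ proves the lemma. ∎

### C.2 Proof of Theorem 8(a)

Use the reference $(\rho^\star,h^\star)$. Apply (6) to $g=\max h^\star-h^\star$, which lies in $[0,H]$ and satisfies $g(s)-P_{s,a}g\le1$. This gives
$$\sum_iv_i\bar N_i\le2T+2(H^2+2HT)\lesssim(1+H)T.$$
Lemma 11 and Cauchy–Schwarz finish the proof. ∎

### C.3 Proof of Theorem 8(b)

Let $n_i$ be the competitor's expected counts. Put
$$u=\mathbb EV_+,\qquad L=\log(1/\delta),\qquad \eta_i=\frac{L}{5S(n_i+1)}.$$

*The reference.* Consider the extended MDP in which pair $i$ may use any law $Q$ with $\mathrm{KL}(P_i\|Q)\le\eta_i$. These sets are weakly compact and contain $P_i$. Its discounted optimal values have span at most $D$, because it contains the navigation policies of $M$. A vanishing-discount subsequence gives a solution $(\rho_\circ,h_\circ)$ of its optimality equation, with span at most $D$ and $\rho^\star\le\rho_\circ\le1$. In particular, $QZ^\circ\ge0$ for every permitted $Q$.

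Replace one pair per state by a maximizing law. This gives $M'\in\mathcal M_D$ with gain $\rho_\circ$. Under the competitor, the chain rule gives $\mathrm{KL}(\mathbb P_M\|\mathbb P_{M'})\le L/5$. Validity and data processing then imply
$$\mathbb P_M(\rho_V<\rho_\circ)\le\frac{L/5+\log2}{L}<\frac12 .$$

For the competitor, (1) and validity give $-H\le\mathbb E\mathcal R_T\le u+1$ and $\mathbb E(V-\mathcal R_T)_+\le u+H+1$. Since $V-\mathcal R_T=T(\rho_V-\rho^\star)$, Markov's inequality yields
$$T(\rho_\circ-\rho^\star)\le2(u+H+1).\tag{7}$$

*Variances.* Let $d_i=P_iZ^\circ\in[0,2D]$, and let $\sigma_i^2$ be the corresponding variance. For $0\le\lambda\le1/(4D)$, the law $Q=(1-\lambda(Z^\circ-d_i))P_i$ satisfies
$$\mathrm{KL}(P_i\|Q)\le\lambda^2\sigma_i^2,\qquad QZ^\circ=d_i-\lambda\sigma_i^2.$$
Taking $\lambda=\min\{1/(4D),\sqrt{\eta_i}/\sigma_i\}$ and using $QZ^\circ\ge0$ gives
$$v_i=\sigma_i^2+d_i^2\le d_i^2/\eta_i+6Dd_i.\tag{8}$$

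*Conclusion.* We may assume $\mathbb EU\ge0$. Put $m=u+\beta$ and $q=S\iota/L$. Apply (1) to each of the two learners, and use (7) and soundness:
$$X:=\sum_i(n_i+1)d_i\lesssim m,\qquad Y:=\sum_i\bar N_id_i\lesssim m+\mathbb EU.$$
By (8) and Cauchy–Schwarz,
$$\sum_i\sqrt{\iota v_i\bar N_i}\lesssim\sqrt{qXY}+\sqrt{\beta Y}.$$
Lemma 11 now gives $\mathbb EU\lesssim\sqrt{(1+q)\,m\,(m+\mathbb EU)}$. Hence $\mathbb EU\lesssim(1+q)m$. ∎

### C.4 Proof of Theorem 9

Use an initial home state and a complete binary tree on the other $S-1$ states.

- At home, action $1$ stays and pays $1/2$. Every other action pays $0$ and enters the tree at its root with probability $2/C$, staying home otherwise.
- At internal vertices, actions move to children, with each child reachable.
- At leaves, every action returns home.

All tree actions pay $1/2$. The gain is $1/2$, the span is zero, and the diameter is at most $C/2+2\log_2S+1\le C$.

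There are $m\ge SA/3$ leaf pairs. Turning any one of them into a self-loop with reward $1$ preserves the diameter bound and raises the gain to $1$. If that pair is never played, the two trajectory laws agree and regret in the modified MDP is at least $T/2$. So for each leaf pair $i$,
$$\mathbb P(V<T/2,\ i\text{ unplayed})\le\delta.$$
Summing over $i$, the probability that $V<T/2$ and at most $m/2$ leaf pairs are played is at most $2\delta$.

Playing more than $m/2$ leaf pairs requires more than $m/2$ entries into the tree. By Markov's inequality, the first $\lfloor Cm/16\rfloor$ attempts produce that many entries with probability at most $1/4$. Each attempt adds $1/2$ to the regret and all other steps add zero. Making more attempts therefore gives $\mathcal R_T>Cm/32\ge CSA/96$. Finally, $V\ge\mathcal R_T$ except with probability $\delta$. ∎
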